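\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{proofsketch}{Proof (Sketch)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cbar}{\bar{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the Rate of Nearest-Neighbor Estimation of Chernoff Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
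\maketitle

\begin{abstract}
Chernoff information is the best error exponent of a Bayesian test between two distributions. Aksoy and Jung estimate it by running a bisection on a $k$-nearest-neighbor estimate of a derivative, which they show to be $L_2$-consistent at each fixed order and for fixed $k\ge5$. Under the same assumptions, we bound its root mean squared error by $O(N^{-1/2}+\omega((k/N)^{1/d})^2)$, uniformly over the order and for all $3\le k<N/2$. Here $N$ is the smaller sample size and $\omega$ is the $L_2$ modulus of continuity of the densities. The same bound holds for the estimated Chernoff information. For $\beta$-H\"older densities on a cube it reads $N^{-1/2}+(k/N)^{\min(2\beta,1)/d}$, and we prove that this rate is exact. Earlier bounds for such divergence estimators have $\beta$ in place of $2\beta$. We also show that one neighbor suffices for consistency, and we compute the leading bias, whose sign depends on the ratio of the sample sizes. Extrapolating the bias away gives an asymptotically efficient estimator.
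\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $j$ independent observations come either from $P$ or from $Q$, and that both cases have positive prior probability. By a theorem of Chernoff \cite{chernoff}, the best decision rule errs with probability $e^{-jC(P,Q)+o(j)}$. For densities $p,q$ with common support $\cM\subset\R^d$, the exponent is the \textbf{Chernoff information}
\begin{align}
C=C(P,Q)&:=\max_{s\in[0,1]}-\log C_s,\\
C_s&:=\int_\cM p(x)^sq(x)^{1-s}\dd x,
\end{align}
and $C_s$ is the \textbf{Chernoff functional} of order $s$. With $P_s$ the law of density $p^sq^{1-s}/C_s$, we have
\begin{align}
D_s:=\partial_s\log C_s&=\E_{P_s}[\log(p/q)],\\
\partial_sD_s&=\Var_{P_s}[\log(p/q)].
\end{align}
So for $P\ne Q$ the maximum is attained at the unique root $s^*\in(0,1)$ of the increasing function $D_s$.

We observe $P$ and $Q$ only through independent i.i.d.\ samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$. Aksoy and Jung \cite{AJ} locate $s^*$ with a $k$-nearest-neighbor ($k$-NN) estimate $\widehat D_s$. Their main theorem states that $\E(\widehat D_s-D_s)^2\to0$ for fixed $s$ and fixed $k\ge5$. They leave open the rate, its dependence on $n,m,k$ and on smoothness, and the direction of the bias. This paper answers these questions.

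\section{Related Work}

\subsection{$k$-NN Estimates of the Functional and Its Derivative}

Let $\rho_k(i)$ and $\nu_k(i)$ be the distances from $X_i$ to its $k$-th nearest neighbor in $\{X_j\}_{j\ne i}$ and in $\{Y_j\}$. Throughout, $\gamma:=1-s$ and
\begin{align}
r_i:=\frac{(n-1)\rho_k(i)^d}{m\,\nu_k(i)^d},\qquad A(\gamma):=\frac1n\sum_{i=1}^nr_i^\gamma .
\end{align}
P\'oczos and Schneider \cite{PS} introduced the consistent estimator
\begin{align}
\widehat C_s:=B_{k,s}A(\gamma),\qquad B_{k,s}:=\frac{\Gamma(k)^2}{\Gamma(k+\gamma)\Gamma(k-\gamma)}.
\end{align}
The estimator of \cite{AJ} is its logarithmic derivative in $s$,
\begin{align}
\widehat D_s:=\psi(k+\gamma)-\psi(k-\gamma)-A'(\gamma)/A(\gamma),
\end{align}
where $\psi$ is the digamma function. It is used inside the bisection of Nielsen \cite{nielsen}. A neural alternative is studied in \cite{cine}.

\subsection{Rates of Convergence}

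For $\beta$-H\"older densities that vanish at the boundary, with $\beta\le2$, Singh and P\'oczos \cite{SP} bound the bias of such estimators by $O((k/n)^{\beta/d})$ and the variance by $O(1/n)$, with a constant that grows with $k$. Ryu et al.\ \cite{ryu} allow jumps at the boundary. For truncated estimators with fixed $k$ they obtain bias exponents up to $\min(\beta,1)/d$, with logarithmic losses. Boundary effects with exponent $1/d$ are also known for entropy \cite{sricharan} and for Kullback--Leibler divergence \cite{zhao}.

Weighted estimators of $C_s$ that do not use the support reach the parametric rate when $\beta>d/2$. This is shown by Moon et al.\ \cite{moon} for bounded supports, and by Berrett and Samworth \cite{BS}, who prove efficiency and allow unbounded supports. On a known support, corrected kernel estimators need only $\beta\ge d/4$ \cite{kkpw}, the threshold found by Birg\'e and Massart \cite{BM}.

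We gain a factor of two in the smoothness exponent by integrating the bias over space before bounding it. This effect is familiar for kernel estimates of $\int p^2$ \cite{GN}, where it rests on the symmetry of the kernel. The neighbor relation is not symmetric, and our main step is to show that its asymmetry is a second-order error.

\section{Proposed Estimator}

Most of our results concern the estimator of \cite{AJ} as it stands. The last one concerns a bias-corrected version. It uses Richardson extrapolation over subsamples, as Delattre and Fournier \cite{DF} did for entropy.

Fix $L\ge1$ and discard fewer than $L!$ points from each sample, so that $L!$ divides $n$ and $m$. For $l=1,\dots,L$, split both samples into $l$ equal blocks, and let $\widehat C_s^{(l,j)}$ be computed from the $j$-th pair of blocks. Put
\begin{align}\label{eq:extrap}
\widetilde C_s:=\sum_{l=1}^L\frac{w_l}{l}\sum_{j=1}^l\widehat C_s^{(l,j)},\quad
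w_l:=\prod_{\substack{j\le L\\ j\ne l}}\frac{j^{1/d}}{j^{1/d}-l^{1/d}} .
\end{align}
By Lagrange interpolation, $\sum_lw_l=1$ and $\sum_lw_ll^{i/d}=0$ for $1\le i<L$. Let $\widetilde D_s:=\partial_s\widetilde C_s/\widetilde C_s$.

\begin{algorithm}
\caption{Bisection with $L$ extrapolation levels}\label{alg}
\begin{algorithmic}[1]
\Require both samples, integers $k,L\ge1$, precision $\varepsilon\in(0,1)$
\State $s_-\gets0$, \ $s_+\gets1$
\While{$s_+-s_->\varepsilon$}
\State $s\gets(s_-+s_+)/2$; \ \textbf{if} $\widetilde C_s\le0$ \textbf{return} $0$
\State \textbf{if} $\widetilde D_s>0$ \textbf{then} $s_+\gets s$ \textbf{else} $s_-\gets s$
\EndWhile
\State \Return $-\log\widetilde C_s$
\end{algorithmic}
\end{algorithm}

For $L=1$, Algorithm~\ref{alg} is the procedure of \cite{AJ}. We write $\hat s$ for its last iterate and $\widehat C$ for its output. For $L=\lfloor d/2\rfloor+1$ we write $\widetilde C$ for the output. Neither version uses $\cM$ or the smoothness of the densities.

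\section{Finite-Sample Guarantees}

Let $|\cdot|$ denote Lebesgue measure, $\cB(x,R)$ a closed ball, and $\cbar:=|\cB(0,1)|$. The densities are extended by zero outside $\cM$. The standing assumptions are those of \cite{AJ}.

\begin{assumption}[Bounded domain]\label{ass:bdd}
$\cM$ has finite diameter $D_\cM$.
\end{assumption}
\begin{assumption}[Bounded densities]\label{ass:dens}
$0<c_0\le p,q\le c_1$ on $\cM$.
\end{assumption}
\begin{assumption}[Volume regularity]\label{ass:vol}
For some $r_\cM>0$, $|\cB(x,R)\cap\cM|\ge r_\cM|\cB(x,R)|$ whenever $x\in\cM$ and $R\le1$.
\end{assumption}

We set $N:=\min(n,m)$ and $h:=(k/N)^{1/d}$, and always take $k<N/2$. The modulus of continuity is given by
\begin{align}
\omega(\tau)^2:=\sup_{\|y\|\le\tau}\sum_{f\in\{p,q\}}\int_{\R^d}\bigl(f(x+y)-f(x)\bigr)^2\dd x.
\end{align}
For a random variable, $\|Z\|_a:=(\E|Z|^a)^{1/a}$. Positive constants $K,c$ may change from line to line. They depend on $d$, on the constants in the assumptions and on the fixed parameters of each statement, but never on $n,m,k,\varepsilon$.

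\begin{remark}\label{rem:omega}
Translation is continuous in $L_2$, so $\omega(\tau)\to0$ as $\tau\to0$ with no smoothness assumption. Moreover
\begin{align}\label{eq:omega}
\omega(a\tau)\le(1+a)\omega(\tau),\qquad \omega(h)^2\ge ch\ge ck/N .
\end{align}
The first bound is subadditivity. For the second, the function $y\mapsto|\cM\triangle(\cM+y)|$ is subadditive, is at most $\omega(\|y\|)^2/c_0^2$, and equals $2|\cM|\ge2/c_1$ when $\|y\|>D_\cM$.
\end{remark}

Both $C_s$ and $\widehat C_s$ are entire functions of $s$. We state the two basic bounds for complex $s$, so that Cauchy's formula carries them over to derivatives. Fix an integer $k_0\ge1$ and a compact set $\cS\subset\mathbb C$.

\begin{lemma}[Bias]\label{lem:bias}
If $|\re\gamma|<k_0$ on $\cS$, then for $k\ge k_0$ and $s\in\cS$,
\begin{align}
|\E\widehat C_s-C_s|\le K\omega(h)^2 .
\end{align}
\end{lemma}

\begin{lemma}[Variance]\label{lem:var}
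If $|\re\gamma|<k_0/2$ on $\cS$, then for $k\ge k_0$ and $s\in\cS$,
\begin{align}
\E|\widehat C_s-\E\widehat C_s|^2\le K\,\frac{1+k\,\omega(h)^2}{N}.
\end{align}
\end{lemma}

Both are proved in Appendix~\ref{app:lemmas}. The idea behind Lemma~\ref{lem:bias} is as follows. Give each point the ball around it of a fixed mass. To first order, the bias is a weighted integral of $p(x)-p(y)$ over pairs with $y$ in the ball of $x$, together with a similar integral for $q$. The pairs $(x,y)$ and $(y,x)$ nearly cancel, unless exactly one of the two points lies in the ball of the other. That confines $y$ to a thin shell around $x$.

\subsection{$L_2$-Rate}

\begin{theorem}\label{thm:main}
Fix $s_0\in[0,1)$. For all $k>2(1-s_0)$,
\begin{align}
\Bigl\|\sup_{s_0\le s\le1}|\widehat D_s-D_s|\Bigr\|_2\le K\bigl(N^{-1/2}+\omega(h)^2\bigr).
\end{align}
In particular, for $k\ge3$ the supremum may be taken over $[0,1]$.
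\end{theorem}

By Remark~\ref{rem:omega}, this contains the main theorem of \cite{AJ}. It extends that theorem to uniform convergence in $s$, and to all sequences $k\ge3$ with $k/N\to0$. For fixed $s>0$ it also covers $k=2$.

\begin{proofsketch}
The two lemmas bound the supremum $\Delta$ of $|\widehat C_s-C_s|$ over a complex neighborhood of $[s_0,1]$. Convexity of $\log A$ gives $|\widehat D_s-D_s|\le K\Delta$, even when the denominator $A(\gamma)$ is small. The full proof is in Appendix~\ref{app:main}.
\end{proofsketch}

\subsection{A Single Neighbor}

For $s\in(0,1)$, the only case left is $k=1$ with $s\le1/2$. The estimator is still consistent there, but a slower term appears.

\begin{theorem}\label{thm:one}
Let $k=1$, fix $0<s<1/2$, and put $\pi_N:=N^{-s/(1-s)}$. Then
\begin{align}
\E(\widehat D_s-D_s)^2\le K\bigl(\pi_N\log^2N+\omega(h)^4\bigr).
\end{align}
If $m\ge n$ and $n$ is large, every pair $(P,Q)$ also satisfies
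\begin{align}
\E(\widehat D_s-D_s)^2\ge c\,\pi_N\log^2N.
\end{align}
For $s=1/2$ the upper bound holds with $\log^3N$.
\end{theorem}

\begin{proofsketch}
With probability of order $\pi_n$, a single $r_i^\gamma$ is of size $n$ and moves $\widehat D_s$ by order $\log n$. Truncation at this level gives the upper bound. See Appendix~\ref{app:main}.
\end{proofsketch}

\subsection{Rate of the Bisection}

The next result does not require $\widehat D_s$ to be monotone. Its first part includes the case $P=Q$.

\begin{theorem}\label{thm:bis}
For $k\ge3$,
\begin{align}
\|\widehat C-C\|_2\le K\bigl(N^{-1/2}+\omega(h)^2+\varepsilon\bigr).
\end{align}
If $P\ne Q$, then $v\|\hat s-s^*\|_2$ obeys the same bound, where $v:=\min_{s\in[0,1]}\partial_sD_s>0$.
\end{theorem}

\begin{proof}
Let $\cE:=\sup_{[0,1]}|\widehat D_s-D_s|$. At termination, either $s_-=0$ or $\widehat D_{s_-}\le0$. Since $D_0\le0$, in both cases $D_{s_-}\le\cE$. Likewise $D_{s_+}\ge-\cE$. As $0\le\partial_sD_s\le K$ and $\hat s\in\{s_-,s_+\}$,
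\begin{align}\label{eq:root}
|D_{\hat s}|\le\cE+K\varepsilon .
\end{align}
For any minimizer $s^*$ of $C_s$, convexity gives
\begin{align}\label{eq:convex}
0\le\log C_{\hat s}-\log C_{s^*}\le|D_{\hat s}|\,|\hat s-s^*| .
\end{align}
Since $\widehat C_1=C_1=1$, integration gives $|\log\widehat C_s-\log C_s|\le\cE$. Therefore
\begin{align}\label{eq:CE}
|\widehat C-C|\le2\cE+K\varepsilon .
\end{align}
Finally $v|\hat s-s^*|\le|D_{\hat s}|$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Direction of the Bias}

In the rest of this section, $k\ge3$ and $\varepsilon\le1/N$. Let $\cH^\beta$ denote the H\"older space of order $\beta>0$.

\begin{assumption}[Smoothness]\label{ass:smooth}
$\cM$ is a rectangular box, or the closure of a bounded open set with twice continuously differentiable boundary. On $\cM$, both densities agree with functions in $\cH^\beta(\R^d)$.
\end{assumption}

This assumption is used only where stated. It implies $\omega(h)^2\le Kh^{\min(2\beta,1)}$, because the points within $h$ of $\partial\cM$ have volume $O(h)$.

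Consider a ball of radius $R$ centered at depth $\tau\ge0$ in a half-space, and let $V_\tau(R)$ be the volume of the part inside. Put $\lambda(\tau):=R^d$, where $R$ solves $V_\tau(R)=\cbar$. Then $\lambda$ decreases from $2$ to $1$ on $[0,1]$ and equals $1$ afterwards. Define
\begin{align}
\Psi_\gamma(a,a')&:=\int_0^\infty\Bigl[\Bigl(\frac{\lambda(\tau/a)}{\lambda(\tau/a')}\Bigr)^\gamma-1\Bigr]\dd\tau,\\
H_s&:=\int_{\partial\cM}p^sq^{1-s}\,\E\Psi_\gamma(a,a')\dd S.\label{eq:H}
\end{align}
In \eqref{eq:H}, $S$ is surface measure and
\begin{align}\label{eq:aa}
a=\Bigl(\frac{W_{k+\gamma}}{\cbar np}\Bigr)^{1/d},\qquad a'=\Bigl(\frac{W'_{k-\gamma}}{\cbar mq}\Bigr)^{1/d},
\end{align}
with independent unit-scale Gamma variables $W,W'$ whose shapes are given by their subscripts.

\begin{theorem}\label{thm:sign}
Let Assumption~\ref{ass:smooth} hold with $1/2<\beta\le1$, and let $P\ne Q$. Uniformly in $s\in[0,1]$, up to errors $O(h^{2\beta}+1/N)$,
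\begin{align}
\E\widehat C_s-C_s&=H_s,\\
\E\widehat D_s-D_s&=\partial_s(H_s/C_s),\\
\E\widehat C-C&=-H_{s^*}/C_{s^*}.
\end{align}
If $d\ge2$ and $h$ is small enough, then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\E\widehat C\le C-ch$ whenever $mq\ge2np$ on $\partial\cM$;
\item $\E\widehat C\ge C+ch$ whenever $np\ge4^{d+1}mq$ on $\partial\cM$.
\end{enumerate}
Here the constants may depend on $(P,Q)$.
\end{theorem}

So for $d\ge2$ the Chernoff information of every such pair is underestimated when $m/n$ is large, and overestimated when $n/m$ is large.

\begin{proofsketch}
In the interior, the cancellation behind Lemma~\ref{lem:bias} leaves $O(h^{2\beta})$. Near $\partial\cM$ we freeze the densities and replace $\cM$ by a half-space. See Appendix~\ref{app:sharp}.
\end{proofsketch}

\subsection{Exactness of the Rate}

Let $\mathcal F(\beta,\Lambda)$ be the set of pairs of densities on $[0,1]^d$ that are at least $1/\Lambda$ and have $\cH^\beta$ norm at most $\Lambda$.

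\begin{theorem}\label{thm:sharp}
Fix $\beta>0$ and a sufficiently large $\Lambda$. For all $n,m$ and $3\le k\le cN$, the suprema over $\mathcal F(\beta,\Lambda)$ of
\[
\|\widehat C-C\|_2\quad\text{and}\quad\bigl\|\sup\nolimits_{[0,1]}|\widehat D_s-D_s|\bigr\|_2
\]
are both bounded above and below by constant multiples of
\begin{align}
N^{-1/2}+(k/N)^{\min(2\beta,1)/d}.
\end{align}
\end{theorem}

\begin{proofsketch}
For $\beta\ge1/2$ the boundary term is the obstruction. For $\beta<1/2$ we use a density that oscillates just below the scale $h$, which the estimator mistakes for a uniform density. See Appendix~\ref{app:sharp}.
\end{proofsketch}

\begin{remark}\label{rem:threshold}
No estimator of $C$ has worst-case error $O(N^{-1/2})$ when $\beta<d/4$. Indeed, $N$ observations cannot reliably distinguish the uniform density from the $\beta$-H\"older densities at $L_2$ distance at least $cN^{-2\beta/(4\beta+d)}$ \cite{ingster,APS}, while $C\ge1-C_{1/2}\ge c\int(p-q)^2$. Hence, for $d\le2$ and fixed $k\ge3$, the algorithm of \cite{AJ} attains the parametric rate for exactly those $\beta$ for which some estimator does.
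\end{remark}

\subsection{Efficiency of the Extrapolation}

With $P_n,Q_m$ the empirical measures, let
\begin{align}
\LL_s:={}&s\,(P_n-P)\bigl[(q/p)^{1-s}\bigr]\notag\\
&+(1-s)(Q_m-Q)\bigl[(p/q)^s\bigr].
\end{align}
The variable $-\LL_{s^*}/C_{s^*}$ is the first variation of $C(P,Q)$ in the direction $(P_n-P,Q_m-Q)$. Its variance $\sigma_{n,m}^2$ is therefore the nonparametric information bound \cite[Ch.~25]{vdv}.

\begin{theorem}\label{thm:eff}
Let Assumption~\ref{ass:smooth} hold with
\[
\beta>\max(d/4,\;d/2-1),
\]
and let $\cM$ be a box if $d\ge4$. Take $L=\lfloor d/2\rfloor+1$, and let $N,k\to\infty$ with $\log k=o(\log N)$. Then
\begin{align}
\sup_{s\in[0,1]}\bigl|\widetilde D_s-D_s-\partial_s(\LL_s/C_s)\bigr|=o_\PP(N^{-1/2}).
\end{align}
If $P\ne Q$, then $(\widetilde C-C)/\sigma_{n,m}$ converges in law to $\mathcal N(0,1)$.
\end{theorem}

In every dimension, the smoothness threshold is below the $d/2$ required in \cite{moon,BS}. For $d\le4$ it cannot be lowered, by Remark~\ref{rem:threshold}.

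\begin{proofsketch}
As $k\to\infty$, each block estimate fluctuates like its own $\LL_s$. Its bias is a polynomial in $l^{1/d}$ up to $o(N^{-1/2})$, and the weights cancel that polynomial. See Appendix~\ref{app:eff}.
\end{proofsketch}

\section{Examples}

\subsection{Truncated Gaussians and Exponentials}
The truncated families simulated in \cite{AJ} are smooth and positive on a cube. For fixed $k\ge3$, Theorem~\ref{thm:bis} gives accuracy $\epsilon$ from $O(\epsilon^{-\max(2,d)})$ samples. By Theorem~\ref{thm:sharp}, no amount of smoothness improves this exponent in the worst case. This confirms the exponential growth in $d$ suggested by those simulations. The extrapolated estimator has error $O_\PP(N^{-1/2})$ on these families in every fixed dimension.

\subsection{Discontinuous Densities and Rough Domains}
If $p$ and $q$ have bounded variation on $\R^d$, then $\omega(h)^2\le Kh$. So jumps inside $\cM$ cost no more than the jump at its boundary. If the densities are Lipschitz on $\cM$ and the $h$-neighborhood of $\partial\cM$ has volume $O(h^\theta)$ with $\theta\le1$, as for a fractal boundary, the error is $O(N^{-1/2}+(k/N)^{\theta/d})$.

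\section{Conclusion}

We turned the consistency theorem of \cite{AJ} into a finite-sample bound under unchanged assumptions, and showed that its dependence on $n,m,k$ and smoothness is exact on H\"older classes. We also found the leading bias and used extrapolation to reach the information bound.

Some limits remain. The lower bounds in Theorems~\ref{thm:one} and~\ref{thm:sharp} describe this estimator and are not minimax bounds. For $k=1$, $s=1/2$ we prove only an upper bound. For $d\ge4$ efficiency is proved only on boxes, and for $d\ge5$ it is not established in the range $d/4<\beta\le d/2-1$.

\begin{thebibliography}{99}
\bibitem{chernoff} H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, 1952.
\bibitem{AJ} K.~Aksoy and P.~Jung, ``On the estimation of Chernoff information,'' arXiv:2608.17916, 2026.
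\bibitem{PS} B.~P\'oczos and J.~Schneider, ``On the estimation of $\alpha$-divergences,'' in \emph{Proc. AISTATS}, 2011.
\bibitem{nielsen} F.~Nielsen, ``An information-geometric characterization of Chernoff information,'' \emph{IEEE Signal Process. Lett.}, vol.~20, 2013.
\bibitem{cine} A.~Nichani, H.~Hsu, C.-F.~Chen, and H.~Jeong, ``Does privacy always harm fairness? Data-dependent trade-offs via Chernoff information neural estimation,'' arXiv:2601.13698, 2026.
\bibitem{SP} S.~Singh and B.~P\'oczos, ``Finite-sample analysis of fixed-$k$ nearest neighbor density functional estimators,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{ryu} J.~J.~Ryu, S.~Ganguly, Y.-H.~Kim, Y.-K.~Noh, and D.~D.~Lee, ``Nearest neighbor density functional estimation from inverse Laplace transform,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{sricharan} K.~Sricharan, R.~Raich, and A.~O.~Hero, ``Estimation of nonlinear functionals of densities with confidence,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
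\bibitem{zhao} P.~Zhao and L.~Lai, ``Minimax optimal estimation of KL divergence for continuous distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{moon} K.~R.~Moon, K.~Sricharan, K.~Greenewald, and A.~O.~Hero, ``Ensemble estimation of information divergence,'' \emph{Entropy}, vol.~20, 2018.
\bibitem{BS} T.~B.~Berrett and R.~J.~Samworth, ``Efficient functional estimation and the super-oracle phenomenon,'' \emph{Ann. Statist.}, vol.~51, 2023.
\bibitem{kkpw} A.~Krishnamurthy, K.~Kandasamy, B.~P\'oczos, and L.~Wasserman, ``Nonparametric estimation of R\'enyi divergence and friends,'' in \emph{Proc. ICML}, 2014.
\bibitem{BM} L.~Birg\'e and P.~Massart, ``Estimation of integral functionals of a density,'' \emph{Ann. Statist.}, vol.~23, 1995.
\bibitem{GN} E.~Gin\'e and R.~Nickl, ``A simple adaptive estimator of the integrated square of a density,'' \emph{Bernoulli}, vol.~14, 2008.
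\bibitem{DF} S.~Delattre and N.~Fournier, ``On the Kozachenko--Leonenko entropy estimator,'' \emph{J. Statist. Plann. Inference}, vol.~185, 2017.
\bibitem{ingster} Yu.~I.~Ingster, ``Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics,'' \emph{Theory Probab. Appl.}, vol.~31, 1987.
\bibitem{APS} E.~Arias-Castro, B.~Pelletier, and V.~Saligrama, ``Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension,'' \emph{J. Nonparametr. Stat.}, vol.~30, 2018.
\bibitem{vdv} A.~W.~van der Vaart, \emph{Asymptotic Statistics}. Cambridge Univ. Press, 1998.
\bibitem{wits} H.~S.~Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
\bibitem{tsybakov} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{bahadur} R.~R.~Bahadur, ``A note on quantiles in large samples,'' \emph{Ann. Math. Statist.}, vol.~37, 1966.
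\bibitem{lecam} L.~Le Cam, ``An approximation theorem for the Poisson binomial distribution,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\end{thebibliography}

\onecolumn
\appendices

\section{Proofs of Lemma \ref{lem:bias}/\ref{lem:var}}\label{app:lemmas}

For $f\in\{p,q\}$, $x\in\cM$ and $0<t\le1$, let $\cB^f_{x,t}$ be the smallest ball centered at $x$ over which $f$ integrates to $t$. The standing assumptions give $cR^d\le\int_{\cB(x,R)}f\le KR^d$ for $R\le D_\cM$. So $\cB^f_{x,t}$ has radius at most $R_t:=K_0t^{1/d}$, for a constant $K_0\ge(\cbar c_0)^{-1/d}$, and
\begin{align}
u_f(x,t):=f(x)\,|\cB^f_{x,t}|/t\in[c,K].
\end{align}

Define the masses of the neighbor balls and their normalized versions by
\[
T_i:=P(\cB(X_i,\rho_k(i))),\quad T_i':=Q(\cB(X_i,\nu_k(i))),\quad U_i:=\frac{(n-1)T_i}k,\quad U_i':=\frac{mT_i'}k .
\]
We drop the index when $i=1$. By the probability integral transform, $X,T,T'$ are independent, with $T\sim\mathrm{Beta}(k,n-k)$ and $T'\sim\mathrm{Beta}(k,m-k+1)$. Almost surely the neighbor balls are $\cB^p_{X_i,T_i}$ and $\cB^q_{X_i,T_i'}$, so
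\begin{align}\label{eq:r}
r_i=\frac{q(X_i)}{p(X_i)}\cdot\frac{U_i}{U_i'}\cdot\frac{u_p(X_i,T_i)}{u_q(X_i,T_i')} .
\end{align}
We use the standard Beta moment bounds, valid for both $U$ and $U'$ and uniformly in $k\ge k_0$:
\begin{align}\label{eq:beta}
\E U^a\le K_a\quad(a>-k_0),\qquad \|U-1\|_a\le K_ak^{-1/2}\quad(a\ge1).
\end{align}
By Stirling's formula, $B_{k,s}=1+O(1/k)$ on $\cS$, and
\begin{align}\label{eq:norm}
B_{k,s}\,\E(U/U')^\gamma=\frac{(n-1)^\gamma\Gamma(n)}{\Gamma(n+\gamma)}\cdot\frac{m^{-\gamma}\Gamma(m+1)}{\Gamma(m+1-\gamma)}=1+O(1/N).
\end{align}
Since $T\le2Uh^d$ and $T'\le U'h^d$, \eqref{eq:omega} gives
\begin{align}\label{eq:omT}
\omega(T^{1/d})+\omega(T'^{1/d})\le K(1+U+U')\,\omega(h).
\end{align}

Let $\delta(x,y):=|p(x)-p(y)|+|q(x)-q(y)|$. We measure local oscillation by
\begin{align}\label{eq:e}
e_t(x)^2:=\frac1t\int_{\cB(x,2R_t)}\delta(x,y)^2\dd y,\qquad\text{so that}\qquad\int_\cM e_t^2\le K\omega(t^{1/d})^2
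\end{align}
by Fubini's theorem. Finally, put $g:=(q/p)^\gamma$ and $\phi:=pg$ on $\cM$, and $\phi:=0$ elsewhere. Then $|\phi|\le K$, and $|\phi(x)-\phi(y)|\le K\delta(x,y)$ for all $x,y\in\R^d$. When only one of the two points is in $\cM$, the latter holds because $\delta(x,y)\ge2c_0$.

\subsection{Balls of Equal Mass}

\begin{lemma}\label{lem:balls}
Fix $f\in\{p,q\}$ and $t\in(0,1]$, and write $\cB_x:=\cB^f_{x,t}$. Let $S_x$ be the set of $y\in\cM$ for which exactly one of $y\in\cB_x$ and $x\in\cB_y$ holds. For $x\in\cM$ and measurable $\Omega\subset\cM$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|u_f(x,t)-1|\le Ke_t(x)$ and $|S_x|\le Kt\,e_t(x)$;
\item $\displaystyle\Bigl|\frac1t\iint_{\Omega\times\Omega}\phi(x)\one\{y\in\cB_x\}\bigl(f(x)-f(y)\bigr)\dd y\dd x\Bigr|\le K\int_\Omega e_t^2$;
\item $\displaystyle\Bigl|\int_\cM\phi(x)\bigl(u_f(x,t)-1\bigr)\dd x\Bigr|\le K\omega(t^{1/d})^2$.
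\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} If $y\in\cM$ and $\|x-y\|\le R_t$, then $\cB_y\subset\cB(x,2R_t)$. By Cauchy--Schwarz,
\begin{align}\label{eq:vol}
\bigl|f(x)|\cB_y|-t\bigr|=\Bigl|\int_{\cB_y}\bigl(f(x)-f(z)\bigr)\dd z\Bigr|\le Kt\,e_t(x).
\end{align}
Taking $y=x$ gives the first claim. If $y\in S_x$, then $\|x-y\|\le R_t$, and $\cbar\|x-y\|^d$ lies between $|\cB_x|$ and $|\cB_y|$. By \eqref{eq:vol}, both volumes are within $Kte_t(x)$ of $t/f(x)$. So $S_x$ lies in a spherical shell of volume at most $2Kte_t(x)$.

\emph{(ii)} Exchanging $x$ and $y$ and averaging, the expression inside the absolute value becomes
\[
\frac1{2t}\iint_{\Omega\times\Omega}\Bigl[\phi(x)\one\{y\in\cB_x\}-\phi(y)\one\{x\in\cB_y\}\Bigr]\bigl(f(x)-f(y)\bigr)\dd y\dd x .
\]
The bracket has modulus at most $K\delta(x,y)\one\{\|x-y\|\le R_t\}+K\one\{y\in S_x\}$. The first term contributes at most $K\int_\Omega e_t^2$. For the second, let $\|x-y\|\le R_t$ and average the inequality $\delta(x,y)\le\delta(x,z)+\delta(y,z)$ over $z\in\cB(x,R_t)$. This gives $\delta(x,y)\le K(e_t(x)+e_t(y))$. The relation $y\in S_x$ is symmetric, so the second term contributes at most $Kt^{-1}\int_\Omega e_t(x)|S_x|\dd x$. Now use (i).

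\emph{(iii)} We have the identity
\begin{align}\label{eq:uid}
u_f(x,t)-1=\frac1t\int_{\cB_x}\bigl(f(x)-f(y)\bigr)\dd y .
\end{align}
The part with $y\in\cM$ is covered by (ii) with $\Omega=\cM$. For $y\notin\cM$ we have $|f(x)-f(y)|\le c_1\le K\delta(x,y)^2$, so that part is also at most $K\int_\cM e_t^2$. Conclude with \eqref{eq:e}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}

By \eqref{eq:r} and independence,
\begin{align}\label{eq:mean}
\E\widehat C_s=B_{k,s}\,\E\bigl[(U/U')^\gamma J(T,T')\bigr],\qquad
J(t,t'):=\int_\cM\phi(x)\Bigl(\frac{u_p(x,t)}{u_q(x,t')}\Bigr)^\gamma\dd x .
\end{align}
Since $u_p,u_q\in[c,K]$, Taylor's formula and Lemma~\ref{lem:balls}(i) give
\begin{align}\label{eq:taylor}
(u_p/u_q)^\gamma=1+\gamma(u_p-1)-\gamma(u_q-1)+O(e_t^2+e_{t'}^2).
\end{align}
Hence $|J(t,t')-C_s|\le K\omega(t^{1/d})^2+K\omega(t'^{1/d})^2$, by Lemma~\ref{lem:balls}(iii) and \eqref{eq:e}. Insert this in \eqref{eq:mean} and use \eqref{eq:beta}--\eqref{eq:omT}. We get $|\E\widehat C_s-C_s|\le K(\omega(h)^2+1/N)$, and $1/N\le K\omega(h)^2$ by \eqref{eq:omega}. \qed

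\subsection{Variance of Local Averages}

We call $\xi_1,\dots,\xi_n$ \emph{$R$-local} if each $\xi_i$ is the same function of $X_i$ and of the two samples restricted to $\cB(X_i,R)$. Write $\bar\xi:=\frac1n\sum_i\xi_i$, and let $N_R$ be the number of $X$-points in $\cB(X_1,R)$. For complex variables, $\Var Z:=\E|Z-\E Z|^2$.

\begin{lemma}\label{lem:local}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the $\xi_i$ are $R$-local, then $\Var\bar\xi\le Kn^{-1}\E[|\xi_1|^2N_R]$.
\item If $\xi_i=\xi(X_i,T_i,T_i')$ and $\tau\ge k/n$, then $\Var\bar\xi\le K\tau\,\E\bigl[|\xi_1|^2\bigl(1+(T+T')/\tau\bigr)^2\bigr]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} We may take the $\xi_i$ real. Tile $\R^d$ by cubes of diameter $R$. Color them with $K$ colors so that cubes of one color have disjoint $R$-neighborhoods. It suffices to treat one color. Let $\Omega_a$ be the neighborhoods, $\mu_a:=P(\Omega_a)+Q(\Omega_a)$, and $\Sigma_a$ the sum of the $\xi_i$ with $X_i$ in the $a$-th cube. Since $\sum_a\mu_a\le2$, at most three indices have $\mu_a>1/2$. Set these aside.

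For a single observation $Z$, let $Z^a:=Z$ if $Z\in\Omega_a$, and $Z^a:=*$ otherwise. Take $a\ne b$ and square-integrable $F=F(Z^a)$, $G=G(Z^b)$, shifted so that both vanish at $*$. Then $FG=0$ and $(\E F)^2\le\mu_a\E F^2$, so $\Var F\ge\frac12\E F^2$. The same holds for $G$. Thus the correlation of $F$ and $G$ is at most $2\sqrt{\mu_a\mu_b}$ in absolute value.

Witsenhausen's theorem \cite{wits} states that, for independent pairs, the maximal correlation between the vector of first components and the vector of second components is the largest maximal correlation of a single pair. As $\Sigma_a$ is a function of the $n+m$ variables $Z^a$, the same bound holds for the correlation of $\Sigma_a$ and $\Sigma_b$. By Cauchy--Schwarz,
\[
\Var\sum_a\Sigma_a\le\sum_a\Var\Sigma_a+2\Bigl(\sum_a\sqrt{\mu_a\Var\Sigma_a}\Bigr)^2\le5\sum_a\E\Sigma_a^2 .
\]
Restoring the three indices changes only the constant. Cauchy--Schwarz within each cube gives $\sum_a\E\Sigma_a^2\le n\E[\xi_1^2N_R]$.

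\emph{(ii)} Write $\xi=\sum_{j\ge0}\xi^{(j)}$, where $\xi^{(0)}$ is the restriction of $\xi$ to $\max(T,T')\le\tau$, and $\xi^{(j)}$ for $j\ge1$ is its restriction to $2^{j-1}\tau<\max(T,T')\le2^j\tau$. The $j$-th piece is $R$-local for $R=R_{2^j\tau}$. Given $(X,T,T')$, the $X$-points outside the neighbor ball are i.i.d.\ from $P$ conditioned on its complement. Each falls in $\cB(X,R)$ with probability at most $P(\cB(X,R))$. Hence $\E[N_R\mid X,T,T']\le1+k+Kn2^j\tau\le Kn2^j\tau$. By (i),
\[
(\Var\bar\xi)^{1/2}\le K\sum_j(2^j\tau)^{1/2}\|\xi_1^{(j)}\|_2\le K\Bigl(\tau\sum_j4^j\|\xi_1^{(j)}\|_2^2\Bigr)^{1/2},
\]
which implies the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}

Define $\xi_i$ by
\begin{align}\label{eq:split}
B_{k,s}r_i^\gamma=g(X_i)+\gamma g(X_i)(U_i-U_i')+\xi_i .
\end{align}
By \eqref{eq:r} and Lemma~\ref{lem:balls}(i),
\[
|\xi_1|\le K(U/U')^{\re\gamma}\bigl(k^{-1}+e_T(X)+e_{T'}(X)\bigr)+K\bigl|(U/U')^\gamma-1-\gamma(U-U')\bigr| .
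\]
We claim that $\E[|\xi_1|^2(1+U+U')^2]\le K(k^{-2}+\omega(h)^2)$. For the first term, integrate over $X$ using \eqref{eq:e}, and then apply \eqref{eq:omT} and \eqref{eq:beta}, recalling that $2|\re\gamma|<k_0$. The second term is at most $K(U-1)^2+K(U'-1)^2$ when $U,U'\in[1/2,2]$. The complementary event has probability $O(k^{-a})$ for every $a$, and H\"older's inequality handles it. This proves the claim.

Lemma~\ref{lem:local}(ii) with $\tau=k/N$ now gives
\begin{align}\label{eq:xivar}
\Var\bar\xi\le K\bigl(k^{-1}+k\,\omega(h)^2\bigr)/N .
\end{align}
By the same lemma and \eqref{eq:beta}, the average of the middle term in \eqref{eq:split} has variance at most $K(k/N)k^{-1}$. The average of the first term has variance at most $K/n$. \qed

\section{Proofs of Theorem \ref{thm:main}/\ref{thm:one}}\label{app:main}

The function $\log A$ is convex on $\R$ and vanishes at $0$. So for $\gamma\ge0$ and $\eta>0$,
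\begin{align}\label{eq:logconv}
\log A(\gamma)\ge\gamma A'(0),\qquad
A'(0)\le\frac{A'(\gamma)}{A(\gamma)}\le\frac{\log A(\gamma+\eta)-\gamma A'(0)}{\eta}.
\end{align}

\subsection{Theorem~\ref{thm:main}: $L_2$-Rate}

Let $k_0:=\lfloor2(1-s_0)\rfloor+1$, and choose $\eta>0$ with $1-s_0+2\eta<k_0/2$. Let $\cS_j$ be the set of complex numbers within distance $j\eta$ of $[s_0,1]$. Put $E_s:=\widehat C_s-C_s$ and $\Delta:=\sup_{\cS_1}|E_s|$. Cauchy's formula on $\partial\cS_2$, Minkowski's inequality, Lemmas~\ref{lem:bias} and~\ref{lem:var}, and \eqref{eq:omega} give
\begin{align}\label{eq:Delta}
\|\Delta\|_2\le K\sup_{s\in\cS_2}\|E_s\|_2\le K\bigl(N^{-1/2}+\omega(h)^2\bigr).
\end{align}
The theorem follows from the first bound in the next lemma.

\begin{lemma}\label{lem:det}
Almost surely, for all $s\in[s_0,1]$,
\begin{align}\label{eq:det}
|\widehat D_s-D_s|\le K\Delta,\qquad|\widehat D_s-D_s-\partial_s(E_s/C_s)|\le K\Delta^2 .
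\end{align}
If $s_0=0$ and $P\ne Q$, then $|\widehat C-C+E_{s^*}/C_{s^*}|\le K(\Delta+\varepsilon)^2$, where $K$ also depends on $v$.
\end{lemma}

\begin{proof}
On $[s_0,1]$ we have $C_s\ge c_0/c_1$, and $|\partial_sE_s|\le K\Delta$ by Cauchy's estimate. If $\Delta\le c_0/(2c_1)$, then \eqref{eq:det} follows from $\widehat D_s-D_s=\partial_s\log(1+E_s/C_s)$.

For larger $\Delta$ it suffices to show $|\widehat D_s|\le K(1+\Delta)$. At $s=1$ we have $B_{k,s}=1$ and $\partial_sB_{k,s}=0$, so $|A'(0)|=|\partial_s\widehat C_s|_{s=1}|\le K(1+\Delta)$. Also $\log A(\gamma+\eta)\le\widehat C_{s-\eta}/B_{k,s-\eta}\le K(1+\Delta)$. The digamma difference in $\widehat D_s$ is bounded, so \eqref{eq:logconv} gives the claim.

For the last statement, integrate the second bound in \eqref{eq:det} from $s=1$, where $E_1=0$. This gives $\log\widehat C_{\hat s}=\log C_{\hat s}+E_{\hat s}/C_{\hat s}+O(\Delta^2)$. By the deterministic bound \eqref{eq:root}, both $|D_{\hat s}|$ and $|\hat s-s^*|$ are $O(\Delta+\varepsilon)$. By \eqref{eq:convex} and $|\partial_s(E_s/C_s)|\le K\Delta$, replacing $\hat s$ by $s^*$ on the right costs $O((\Delta+\varepsilon)^2)$.
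\end{proof}

\subsection{Theorem~\ref{thm:one}: A Single Neighbor}

Let $Z_i:=r_i^\gamma$ and $\alpha:=1/\gamma\in(1,2]$, so that $\pi_N=N^{1-\alpha}$. For $k=1$ we have $y/2\le\PP(U'\le y)\le y$ on $[0,1]$. By \eqref{eq:r}, for $y\ge1$,
\begin{align}\label{eq:tail}
cy^{-\alpha}\le\PP(Z_1>y)\le\E\bigl[(1+U+U')^2\one\{Z_1>y\}\bigr]\le Ky^{-\alpha}.
\end{align}

\textbf{Upper bound.} Let $\epsilon_N^2$ denote the asserted bound without its constant. Put $A_\infty(\gamma):=C_s/B_{1,s}$, so that $\widehat D_s-D_s=A_\infty'/A_\infty-A'/A$. For $\iota\in\{0,1\}$ let $\xi_i:=Z_i(\log r_i)^\iota\one\{Z_i\le n\}$. By Lemma~\ref{lem:bias}, Cauchy's estimate and \eqref{eq:tail},
\[
|\E\bar\xi-A_\infty^{(\iota)}(\gamma)|\le K\omega(h)^2+K\pi_n\log n .
\]
For the variance, we split $\xi$ over the following events and apply Lemma~\ref{lem:local}(ii) to each piece.
\begin{enumerate}[label=(\alph*)]
\item $T'\le1/n$. With $\tau=1/n$, \eqref{eq:tail} gives variance at most $K\pi_n\log^2n$, or $K\pi_n\log^3n$ if $\alpha=2$.
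\item $T'>1/n$ and $2^{-j-1}<U'\le2^{-j}$, for $j\ge0$. The event is empty unless $\tau:=2^{-j}/m>1/n$. The variance is at most $K\tau2^{-j}2^{2j\gamma}(1+j)^2=K4^{-js}(1+j)^2/m$.
\item $T'>1/n$ and $U'>1$. With $\tau=1/N$, the variance is at most $K/N$.
\end{enumerate}
Summing standard deviations and using $n\ge N$, we obtain $\|\bar\xi-A_\infty^{(\iota)}(\gamma)\|_2\le K\epsilon_N$.

The average $A'(0)=\frac1n\sum_i\log r_i$ has bounded mean, and variance at most $K/N$ by Lemma~\ref{lem:local}(ii). So for a large constant $K_1$, the event $\mathcal G:=\{\max_iZ_i\le n,\ A'(0)\ge-K_1\}$ has $\PP(\mathcal G^c)\le K\pi_N$. On $\mathcal G$ the truncation has no effect, and $A(\gamma)\ge e^{-K_1}$ by \eqref{eq:logconv}. Hence $\E[(\widehat D_s-D_s)^2\one_{\mathcal G}]\le K\epsilon_N^2$.

Take $\eta=s/2$. Then $\E A(\gamma+\eta)\le K$, and $\E e^{|A'(0)|/2}\le\E e^{|\log r_1|/2}\le K$ by Jensen's inequality. So \eqref{eq:logconv} gives $\PP(|\widehat D_s-D_s|>y)\le Ke^{-cy}$. Splitting at a large multiple of $\log N$ yields $\E[(\widehat D_s-D_s)^2\one_{\mathcal G^c}]\le K\pi_N\log^2N$.

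\textbf{Lower bound.} Now $N=n$ and $\alpha<2$. Let $\Sigma:=\#\{i:Z_i>n\}$. By \eqref{eq:tail} and Lemma~\ref{lem:local}(ii) with $\tau=1/n$, we have $c\pi_n\le\E\Sigma\le K\pi_n$ and $\Var\Sigma\le K\pi_n$. Therefore $\PP(\Sigma\ge1)\ge(\E\Sigma)^2/\E\Sigma^2\ge c\pi_n$.

For $y\ge\max(1,2\E A(\gamma))$, truncate the $Z_i$ at $yn$. The same lemma and Chebyshev's inequality give
\[
\PP(A(\gamma)>y)\le Kn(yn)^{-\alpha}+K\frac{(yn)^{2-\alpha}}{ny^2}\le Ky^{-\alpha}\pi_n .
\]
Fix $y$ large. Then, with probability at least $c\pi_n$, both $\Sigma\ge1$ and $A(\gamma)\le y$. On this event $\gamma A'(\gamma)=\frac1n\sum_iZ_i\log Z_i\ge\log n-1/e$. Thus $|\widehat D_s-D_s|\ge c\log n$ for large $n$. \qed

\section{Proofs of Theorem \ref{thm:sign}/\ref{thm:sharp}}\label{app:sharp}

From here on $s_0=0$ and $k_0=3$. Bounds for complex $s$ are uniform on $\cS_2$, where $|\re\gamma|<3/2$.

\subsection{The Boundary Layer}

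\begin{lemma}\label{lem:layer}
Under Assumption~\ref{ass:smooth} with $\beta\le1$, and with $\ell:=R_{\max(t,t')}$,
\[
|J(t,t')-C_s-J^\partial(t,t')|\le K\ell^{2\beta},\qquad
J^\partial(t,t'):=\int_{\partial\cM}\phi\,\Psi_\gamma\Bigl(\bigl(\tfrac{t}{\cbar p}\bigr)^{1/d},\bigl(\tfrac{t'}{\cbar q}\bigr)^{1/d}\Bigr)\dd S .
\]
\end{lemma}

\begin{proof}
All terms are bounded, so we may assume that $\ell$ is small. Let $\Omega$ be the set of points of $\cM$ at distance more than $2\ell$ from $\partial\cM$. We split $J-C_s=\int_\cM\phi\,[(u_p/u_q)^\gamma-1]$ into two parts.

\textbf{Interior.} On $\Omega$ we have $e_t,e_{t'}\le K\ell^\beta$. Apply \eqref{eq:taylor} and \eqref{eq:uid}. Pairs in $\Omega\times\Omega$ contribute $O(\ell^{2\beta})$ by Lemma~\ref{lem:balls}(ii). If $x\in\Omega$ and $y\in\cB_x\setminus\Omega$, then $x$ is within $3\ell$ of $\partial\cM$ and $|f(x)-f(y)|\le K\ell^\beta$. These pairs contribute $O(\ell^{1+\beta})$.

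\textbf{Layer.} Write $x\in\cM\setminus\Omega$ as the point at depth $\tau\in[0,2\ell]$ on the inner normal at $z\in\partial\cM$. Then $\mathrm dx=(1+O(\ell))\dd\tau\dd S(z)$. For a box, we first remove the points within $3\ell$ of two faces, which changes both sides by $O(\ell^2)$. For $R\le\ell$,
\[
|\cB(x,R)\cap\cM|=V_\tau(R)\,(1+O(\ell)).
\]
Indeed, there is no error if $R\le\tau$. Otherwise $\cB(x,R)\subset\cB(z,2R)$, where $\cM$ differs from the tangent half-space by a volume $O(R^{d+1})$, while $V_\tau(R)\ge\cbar R^d/2$.

Let $a:=(t/(\cbar p(z)))^{1/d}$ and $a':=(t'/(\cbar q(z)))^{1/d}$; both are at most $\ell$. The radius $R$ of $\cB^p_{x,t}$ then satisfies $V_\tau(R)=\cbar a^d(1+O(\ell^\beta))$. At least half of each sphere around $x$ lies in the half-space, so $\mathrm d\log V_\tau/\mathrm d\log R\ge d/2$. It follows that $(R/a)^d=\lambda(\tau/a)+O(\ell^\beta)$. Thus $u_p(x,t)=\lambda(\tau/a)+O(\ell^\beta)$, and likewise $u_q(x,t')=\lambda(\tau/a')+O(\ell^\beta)$. Also $\phi(x)=\phi(z)+O(\ell^\beta)$. Integrating over $\tau$ and $z$ gives $J^\partial+O(\ell^{1+\beta})$.
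\end{proof}

\subsection{Theorem~\ref{thm:sign}: Direction of the Bias}

By \eqref{eq:mean}, \eqref{eq:norm} and Lemma~\ref{lem:layer},
\[
\E\widehat C_s-C_s=B_{k,s}\E[(U/U')^\gamma J^\partial(T,T')]+O(h^{2\beta}+1/N).
\]
Since $\lambda$ is monotone, $\int_0^\infty|\lambda(\tau/a)-\lambda(\tau/\tilde a)|\dd\tau\le|a-\tilde a|$. So $\Psi_\gamma$ is Lipschitz, and $|\Psi_\gamma(a,a')|\le K(a+a')$.

Take Gamma variables $W_n$ and $W'_{m+1}$, independent of each other and of $(T,T')$. Then $W:=TW_n$ and $W':=T'W'_{m+1}$ are independent Gamma variables of shape $k$. The factors $W_n/n$ and $W'_{m+1}/m$, and their powers $\pm\gamma$ and $1/d$, are $1+O(N^{-1/2})$ in $L_2$. Hence replacing $(U/U',T,T')$ by $(W/W',W/n,W'/m)$ costs $O(hN^{-1/2})=O(h^2+1/N)$. Thus, on $\cS_2$,
\begin{align}\label{eq:Hc}
\E\widehat C_s-C_s=H_s+O(h^{2\beta}+1/N),\qquad H_s:=B_{k,s}\,\E\bigl[(W/W')^\gamma J^\partial(W/n,W'/m)\bigr].
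\end{align}
For real $s$, the weight $B_{k,s}(W/W')^\gamma$ changes the two shapes to $k+\gamma$ and $k-\gamma$, so this analytic function agrees with \eqref{eq:H}. The expansions for $\widehat D_s$ and $\widehat C$ follow from \eqref{eq:Hc}, Cauchy's estimate and Lemma~\ref{lem:det}, because $\E\Delta^2\le K(1/N+h^2)$ by \eqref{eq:Delta}.

For the signs, let $\gamma=1-s^*\in(0,1)$. Use $y-1\ge\log y$ for a lower bound, and $yy'-1\le(y-1)+(y'-1)$ for $y\ge1\ge y'$ for an upper bound. Since $\lambda^\gamma-1\le2(1-\lambda^{-\gamma})$, we get
\begin{align}\label{eq:Psi}
\gamma(a-a')\int_0^1\log\lambda\;\le\;\Psi_\gamma(a,a')\;\le\;(2a-a')\int_0^1(1-\lambda^{-\gamma}).
\end{align}
Jensen's inequality, applied to the Gamma variables and their reciprocals, and stochastic ordering give
\[
(k-2)^{1/d}\le\E(W'_{k-\gamma})^{1/d}\le\E W_{k+\gamma}^{1/d}\le(k+1)^{1/d}\le(4(k-2))^{1/d}.
\]
Let $a,a'$ be as in \eqref{eq:aa}. In case (i), $m\ge cn$, so $\E a\ge ch$, and $\E a'\le2^{-1/d}\E a$. In case (ii), $n\ge cm$, so $\E a'\ge ch$, and $\E a\le\E a'/4$. By \eqref{eq:Psi}, in every dimension,
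\begin{align}\label{eq:Hsign}
H_{s^*}\ge ch\ \text{ in case (i)},\qquad H_{s^*}\le-ch\ \text{ in case (ii)}.
\end{align}
For $d\ge2$ we have $1/N\le h^2$, so the error term is $o(h)$ as $h\to0$. \qed

\subsection{Theorem~\ref{thm:sharp}: Exactness of the Rate}

The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:bis}. We prove the lower bound for $\widehat C$, uniformly in $\varepsilon\le1/N$. The one for $\widehat D_s$ then follows from \eqref{eq:CE} as $\varepsilon\to0$.

\textbf{The term $N^{-1/2}$.} Let the smaller sample have density $f_\theta=1+\theta\sin(2\pi x_1)$, and let the other be uniform. For $s\in(0,1)$ and $\theta\in(0,1)$ we have $\partial_\theta\int f_\theta^s<0$. Evaluating at the order that is optimal for $\theta=1/2$ shows that $C$ increases by at least $cN^{-1/2}$ when $\theta$ moves from $1/2$ to $1/2+N^{-1/2}/4$. The two laws of the data have bounded Kullback--Leibler divergence. By the two-point method \cite[Ch.~2]{tsybakov}, every estimator has error at least $cN^{-1/2}$ under one of them.

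\textbf{Case $\beta\ge1/2$.} Let $p=1$. Let $q$ be a fixed smooth positive density with boundary value $2$ if $m\ge n$, and $4^{-d-1}$ if $m<n$. Theorem~\ref{thm:sign} and \eqref{eq:Hsign} give $|\E\widehat C-C|\ge ch-K(h^2+1/N)$. For small $h$, this and the previous bound prove the claim.

\textbf{Case $\beta<1/2$.} Let $M_0\ge1$ be a constant to be chosen, $j:=\lceil M_0/h\rceil$ and $\theta:=j^{-\beta}/2$. Let the smaller sample have density $f=1+\theta\sin(2\pi jx_1)$, and let the other be uniform. This pair is in $\mathcal F(\beta,\Lambda)$ for large $\Lambda$. It satisfies
\begin{align}\label{eq:Clow}
C\ge1-C_{1/2}\ge c\theta^2,\qquad\omega(h)^2\le K(\theta^2+h).
\end{align}
Until $M_0$ is fixed, constants do not depend on it.

The mean of $\sin(2\pi jy_1)$ over $y\in\cB(x,R)$ is $\kappa(jR)\sin(2\pi jx_1)$, where $\kappa(r)$ is the mean of $\cos(2\pi y_1)$ over $\cB(0,r)$. Integrating first in $y_1$ gives $|\kappa(r)|\le\min(1,K/r)$. Also $|r\kappa'(r)|\le2d$, since $r\kappa'(r)/d$ is the spherical mean minus the ball mean.

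Consider $J(t,t')$ with $f=p$, and put $a:=(t/\cbar)^{1/d}$. For $x$ farther than $\ell=R_{\max(t,t')}$ from the boundary, the radius $R$ of $\cB^f_{x,t}$ satisfies
\[
(R/a)^d=\bigl(1+\theta\kappa(jR)\sin(2\pi jx_1)\bigr)^{-1}.
\]
So $|\log(R/a)|\le K\theta/(ja)$, and therefore $\kappa(jR)=\kappa(ja)+O(\theta/(ja))$. This gives
\[
(R/a)^{\pm d\gamma}=1\mp\gamma\theta\kappa(ja)\sin(2\pi jx_1)+O\bigl(\theta^2/(ja)\bigr).
\]
The integrand of $J$ at $x$ is $f(x)(R/a)^{d\gamma}$. The sine integrates to zero over the cube, and the boundary layer has volume $O(\ell)$. Hence $J(t,t')=1+O(\theta^2/(ja)+\ell)$. If $f=q$, the integrand is $(R/a)^{-d\gamma}$ with $t'$ in place of $t$, and the same bound holds.

In \eqref{eq:mean} we then have $ja\ge cM_0\min(U,U')^{1/d}$, because $f$ belongs to the smaller sample. Since $|\re\gamma|+1/d<3$, we obtain $|\E\widehat C_s-1|\le K(\theta^2/M_0+h)$ on $\cS_2$. By Lemma~\ref{lem:var} and \eqref{eq:Clow}, the standard deviation is at most $K(N^{-1/2}+\theta\sqrt h+h)$. As in \eqref{eq:Delta},
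\begin{align}\label{eq:blind}
\bigl\|\sup\nolimits_{[0,1]}|\widehat C_s-1|\bigr\|_2\le K\bigl(\theta^2/M_0+M_0h+N^{-1/2}\bigr).
\end{align}
Fix $M_0$ large. Then $\theta^2$ is of order $h^{2\beta}$, so $M_0h\le\theta^2/M_0$ for small $h$. If $N^{-1/2}>\theta^2/M_0$, the two-point bound already proves the claim. Otherwise \eqref{eq:Clow}, \eqref{eq:blind} and Markov's inequality give $\widehat C\le C/2$ with probability at least $1/2$. Hence $\|\widehat C-C\|_2\ge ch^{2\beta}$. \qed

\section{Proof of Theorem \ref{thm:eff}}\label{app:eff}

\subsection{Linearization}

\begin{lemma}\label{lem:lin}
Under the standing assumptions, for $k\ge3$ and $s\in\cS_2$,
\[
\|\widehat C_s-\E\widehat C_s-\LL_s\|_2\le KN^{-1/2}\bigl(k^{-1/4}+\sqrt k\,\omega(h)\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:xivar}, only the middle term of \eqref{eq:split} needs work. We replace masses by counts, as in Bahadur's representation \cite{bahadur}. Let $t:=k/(n-1)\le1/2$ and $t':=k/m$. Let $M_i$ be the number of other $X$-points in $\cB^p_{X_i,t}$, and $M_i'$ the number of $Y$-points in $\cB^q_{X_i,t'}$.

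Condition on $T$. If $T\le t$, then $M-k\sim\mathrm{Bin}(n-1-k,\frac{t-T}{1-T})$. If $T>t$, then $k-1-M\sim\mathrm{Bin}(k-1,1-\frac tT)$. In both cases the binomial has mean at most $k|U-1|$, and
\[
\bigl|\E[M-k\mid T]+k(U-1)\bigr|\le1+k(U-1)^2 .
\]
A binomial variable with mean $\mu$ has eighth central moment at most $K(1+\mu)^4$. So by \eqref{eq:beta}, the variables $\chi_i:=g(X_i)(U_i+M_i/k-2)$ satisfy $\|\chi_1\|_8\le Kk^{-3/4}$.

Split $\chi$ over $\{U\le2\}$ (for $j=0$) and $\{2^j<U\le2^{j+1}\}$ (for $j\ge1$). The $j$-th piece is $R$-local with $R^d=K2^jk/N$, so $\|N_R\|_2\le Kn2^jk/N$. By H\"older's inequality and \eqref{eq:beta}, it has $L_4$ norm at most $K2^{-j}k^{-3/4}$. Lemma~\ref{lem:local}(i) and summation over $j$ give $(\Var\bar\chi)^{1/2}\le KN^{-1/2}k^{-1/4}$. The same argument applies to $(U',M')$. We may therefore replace $U_i-U_i'$ by $(M_i'-M_i)/k$.

The average of $g(X_i)M_i/k$ is a $U$-statistic with kernel $g(x)\one\{y\in\cB^p_{x,t}\}/t$. The average of $g(X_i)M_i'/k$ is a two-sample $U$-statistic of the same form, with $(q,t')$ in place of $(p,t)$. The kernels have second moments $O(1/t)$ and $O(1/t')$. So the degenerate parts of their Hoeffding decompositions have variance $O(1/(nk))$. The projection of each kernel on $x$ is $g(x)$. For $(f,\tau)=(p,t)$ or $(q,t')$, Lemma~\ref{lem:balls}(i) shows that the projection on $y$ is
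\[
\frac1\tau\int_\cM\phi(x)\one\{y\in\cB^f_{x,\tau}\}\dd x=\frac1\tau\int_{\cB^f_{y,\tau}}\phi(x)\dd x+O(e_\tau(y))=\frac{\phi(y)}{f(y)}+O(e_\tau(y)).
\]
After centering and averaging, the last error is $O(N^{-1/2}\omega(h))$ in $L_2$, by \eqref{eq:e}. Up to the stated error, $\widehat C_s-\E\widehat C_s$ thus equals
\[
(P_n-P)g+\gamma\bigl[(Q_m-Q)(\phi/q)-(P_n-P)g\bigr]=\LL_s. \qedhere
\]
\end{proof}

\subsection{Bias of the Extrapolation}

\begin{lemma}\label{lem:extrap}
Under the conditions of Theorem~\ref{thm:eff}, $\sup_{\cS_2}|\E\widetilde C_s-C_s|=o(N^{-1/2})$.
\end{lemma}

\begin{proof}
\textbf{Case $d\le3$.} For $d=1$ we have $L=1$, and Lemma~\ref{lem:bias} gives bias $O(h^{\min(2\beta,1)})$. For $d=2,3$, replacing $(n,m)$ by $(n/l,m/l)$ multiplies $H_s$ in \eqref{eq:Hc} by $l^{1/d}$, because $\Psi_\gamma$ is homogeneous of degree one. The weights cancel this term and leave $O(h^{2\min(\beta,1)}+1/N)$. Both bounds are $o(N^{-1/2})$ when $\beta>d/4$.

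\textbf{Case $d\ge4$.} Decreasing $\beta$ if necessary, assume $d/2-1<\beta<d/2-1/2$. Then $b:=\lfloor\beta\rfloor=L-2\ge1$, and $\beta$ is not an integer. Let $\Theta:=N^\vartheta$, where $\vartheta\in(0,1/d)$ is a small constant.

\emph{Poisson approximation.} In a block of level $l$, put $\zeta:=(n/l)\rho_k(1)^d$ and $\zeta':=(m/l)\nu_k(1)^d$. Let $[\,\cdot\,]$ denote clipping to $[1/\Theta,\Theta]$. The variables $\zeta,\zeta'$ are within constant factors of $kU,kU'$. Since $k\to\infty$ and $k=N^{o(1)}$, \eqref{eq:beta} shows that clipping occurs with probability smaller than any power of $1/N$. Hence $\E r_1^\gamma=\E([\zeta]/[\zeta'])^\gamma+O(1/N)$.

Given $X_1=x$, the clipped score is bounded by $\Theta^3$. It depends only on the $X$-points in a ball of $P$-mass $O(\Theta/n)$ and the $Y$-points in a ball of $Q$-mass $O(\Theta/m)$. The laws $\mathrm{Bin}(j,\mu)$ and $\mathrm{Poisson}(j\mu)$ are within $j\mu^2$ in total variation \cite{lecam}. So replacing the samples by Poisson processes of intensities $np/l$ and $mq/l$ costs $O(\Theta^5/N)$.

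Center these processes at $x$ and dilate them by $(n/l)^{1/d}$ and $(m/l)^{1/d}$. They can then be generated by thinning two independent Poisson processes of constant intensity $c_1$ on $\cB(0,\Theta^{1/d})$, whose law depends on neither $x$ nor $l$. Condition on the unthinned processes, with $M$ points in total. The $i$-th point is kept with probability $f_i(x+\tau_ly_i)/c_1$. Here $f_i\in\{p,q\}$, $\tau_l:=(l/N)^{1/d}$, and $y_i$ is the point multiplied by $(N/n)^{1/d}$ or $(N/m)^{1/d}$. Consequently
\begin{align}\label{eq:I}
\E\widehat C_s^{(l,j)}=B_{k,s}\,\E I(\tau_l)+O(\Theta^5/N),\qquad
I(\tau):=\int_\cM\Phi\bigl(p(x),f_1(x+\tau y_1),\dots,f_M(x+\tau y_M)\bigr)\dd x .
\end{align}
The function $\Phi$ does not depend on $x$ or $\tau$. It is affine in each argument and bounded by $K\Theta^3$ on $[0,c_1]^{M+1}$. So its partial derivatives of order at most $b+2$ are also bounded by $K\Theta^3$ there. At $\tau=0$ the thinned processes are homogeneous, and $\zeta,\zeta'$ are distributed as $W_k/(\cbar p(x))$ and $W'_k/(\cbar q(x))$ before clipping. Hence $B_{k,s}\E I(0)=C_s+O(1/N)$.

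\emph{Regularity of $I$.} We claim that $I\in\cH^{\beta+1}[0,\tau_L]$, with norm at most $K((1+M)\Theta)^{a}$ for some $a=a(d)$. Since $\tau_L\Theta\to0$, the faces of the boxes $\cM$ and $\cM-\tau y_i$ keep their order along each axis for $0<\tau\le\tau_L$. They cut $\cM$ into at most $(2M+1)^d$ boxes $\Omega(\tau)$, whose endpoints are affine in $\tau$. On each such box, every argument of $\Phi$ is either zero throughout or an $\cH^\beta$ function. It suffices to treat one box, with integrand $\Upsilon(x,\tau)$. For $j<b$, Leibniz's rule gives
\[
\frac{\mathrm d}{\mathrm d\tau}\int_{\Omega(\tau)}\partial_\tau^j\Upsilon=\int_{\Omega(\tau)}\partial_\tau^{j+1}\Upsilon+F_j(\tau),
\]
where $F_j$ is a linear combination of integrals of $\partial^j_\tau\Upsilon$ over the faces. Parametrizing each face affinely by a fixed cube shows that $F_j\in\cH^{\beta-j}$. So the $b$-th derivative of $\int_{\Omega(\tau)}\Upsilon$ equals $\int_{\Omega(\tau)}\partial_\tau^b\Upsilon$ plus terms in $\cH^{\beta-b+1}$.

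By the chain rule, $\partial_\tau^b\Upsilon$ is a linear combination of products. Each consists of a partial derivative of $\Phi$ and of derivatives of the $f_i$ whose orders add up to $b$. All factors lie in $\cH^{\beta-b+1}$, except possibly a single derivative of order $b$, evaluated at some $x+\tau y_i$. In that product, substitute $x\mapsto x-\tau y_i$. The exceptional factor no longer depends on $\tau$, so Leibniz's rule applies once more and produces terms in $\cH^{\beta-b}$. The number of terms and their norms are polynomial in $M$ and $\Theta$, of degree depending only on $d$. This proves the claim.

\emph{Conclusion.} The weights reproduce the value at $0$ of every polynomial of degree $b+1=L-1$. By Taylor's formula, \eqref{eq:I} and $\E(1+M)^a\le K\Theta^a$,
\[
|\E\widetilde C_s-C_s|\le K\Theta^{2a}N^{-(\beta+1)/d}+K\Theta^5/N .
\]
Since $(\beta+1)/d>1/2$, this is $o(N^{-1/2})$ for small $\vartheta$.
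\end{proof}

\subsection{Theorem~\ref{thm:eff}: Efficiency}

Apply Lemma~\ref{lem:lin} to each block, noting that $\sqrt k\,\omega(h)\to0$. At each level, the linear terms of the blocks average to $\LL_s$. With Lemma~\ref{lem:extrap} and Cauchy's formula, we obtain
\[
\bigl\|\sup\nolimits_{\cS_1}|\widetilde C_s-C_s-\LL_s|\bigr\|_2=o(N^{-1/2}).
\]
In particular $\widetilde\Delta:=\sup_{\cS_1}|\widetilde C_s-C_s|=O_\PP(N^{-1/2})$. On the event $\widetilde\Delta\le c_0/(2c_1)$, the proof of Lemma~\ref{lem:det} uses only analyticity and the value $1$ at $s=1$, so it applies to $\widetilde C_s$. Together with Cauchy's estimate, it gives the expansion of $\widetilde D_s$. For $P\ne Q$ it also gives
\[
\widetilde C-C=-\LL_{s^*}/C_{s^*}+o_\PP(N^{-1/2}).
\]
As $q/p$ is not constant and $0<s^*<1$, we have $\sigma_{n,m}^2\ge c/N$. The variable $\LL_{s^*}$ is a sum of independent centered terms, each bounded by $K/N$. Lindeberg's theorem completes the proof. \qed

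\end{document}
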